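# Multi-step bounds and exact convergence rates for PatchMatch

Claude

*Autonomous unpublished manuscript*

## Abstract

PatchMatch approximates the k nearest neighbors of all patches of an image by alternating random search and propagation. Ehret and Arias bounded the probability that a match remains poor by a product of worst-case, one-step transition probabilities. We sharpen their theorem for finite databases, independent searches and prescribed propagation graphs. Our bound follows candidates over many updates and is never larger than theirs. When two graphs alternate and the initialization has full support, we also determine the exact geometric rate, for every k. We then study the original algorithm (k = 1) with p database patches. Suppose an m × m block of patches has a common true offset, surrounded by a well-conditioned basin of radius R. After O(log R) iterations, the logarithm of our bound on the failure probability falls by order m²R²/p per iteration, against order at most m²/p for the earlier bound applied to that block. This order is optimal over the class of such blocks. For a Gaussian texture model with sufficiently large patches, R is the correlation length.

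## 1. Introduction

Dense fields of similar patches are a basic ingredient of inpainting, denoising and motion estimation. *PatchMatch* [2, 3] computes them by letting each query patch test random candidates and pass its best ones to its neighbors. Variants such as [9] keep this structure and change the search.

Barnes et al. [2] analyzed a synthetic example. They computed the time until some patch of a coherent region lands near the correct offset, assuming that the search then finds this offset quickly. Convergence bounds for general energies were proved in [1]. Ehret and Arias [6] tightened them and extended them to k neighbors and to a generic algorithm. To our knowledge, their Theorem 3.2 is the best general bound available.

That theorem gives each ancestor of a node an energy level, and credits it with the chance of crossing this level in a single draw. It therefore misses three effects: good matches are reached through successive improvements, the k neighbors can be collected one at a time, and reversing the scan lets nodes other than the ancestors contribute. Ehret and Arias observed a gap with experiments, and asked how the rate depends on the regularity of the images.

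In this work we account for these effects. The database is finite and the searches use independent randomness throughout.

* We prove a bound valid after any number of iterations, which implies the bound of [6] in this setting (Theorem 3.2, Corollary 3.3).
* For two alternating graphs and an initialization with full support, we find the exact rate (Theorem 3.4). Our bound attains it when the search ignores the current match and energies have no ties. Computing it for arbitrary graphs and searches is NP-hard.
* For the original algorithm on a block with a well-conditioned basin of radius R, we improve the exponent by a factor of order R², and show that this is optimal for the class (Theorem 4.3, Proposition 4.4). We verify the hypotheses for Gaussian textures with large patches.

Propagating constraints backwards is the idea of [1, 6]. Several other tools come from the theory of randomized search. Rates of elitist algorithms are known to be spectral radii of triangular matrices [10, 11], and Theorem 3.4 applies this principle. Our estimates inside a basin use multiplicative drift [5], and sampling at all scales was analyzed for a single searcher in [4]. Communicating searchers with one common objective were studied in [12], whereas here each node has its own energy. The deletion procedure of §3.2 adapts arc consistency for ordered constraints [8].

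We define the algorithm in §2 and study its convergence in §3. Specific algorithms are treated in §4, and §5 discusses the results. All proofs are in the supplementary material that follows the references.

## 2. Generic patch matching algorithm

### 2.1. Notations

We use the framework of [6]. Let $\mathbf A$ be the finite set of query patches, or *nodes*, and $\mathbf B$ the set of $p>k$ database patches. Each node $z$ has an energy $U_z:\mathbf B\to\mathbb R$. For $S\subset\mathbf B$, let $U_z(S)$ be the $k$th smallest energy in $S$, or $+\infty$ if $|S|<k$. On a k-set this is the largest energy. We normalize so that $U_z(\mathbf B)=0$. A *field* assigns a k-set to each node.

For a k-set $\theta$, $\operatorname{merge}_z(\theta;S)$ consists of the $k$ patches of lowest energy in $\theta\cup S$. Ties are resolved in favor of $\theta$, and then by a fixed rule.

**Definition 2.1 (Domination)** *The improving set of a k-set $\theta$ at $z$ is*
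$$I_z(\theta)=\{q\in\mathbf B\setminus\theta \mid U_z(q)<U_z(\theta)\}.$$
*We say that $\theta$ dominates $S$ at $z$ if $S\cap I_z(\theta)=\emptyset$.*

### 2.2. Propagation graph

Iteration $t\ge1$ uses a prescribed directed acyclic graph $\mathcal G_t$ on $\mathbf A$. We write $y\sim_t z$ if $y$ is a parent of $z$, and $\mu_t(z)$ for the number of parents. Each edge carries an *action* $A_{y,z}$, a partial map from $\mathbf B$ to itself, applied to sets elementwise. Its dependence on $t$ is left implicit.

The *standard propagation* applies when $\mathbf A$ and $\mathbf B$ are rectangular grids. Edges point right and down in odd iterations, and left and up in even ones. The action is the shift $q\mapsto q+z-y$, defined when the result lies in $\mathbf B$.

### 2.3. Random search

Each node has two kernels $Q_{1,z}$ and $Q_{2,z}$. Given a set $\eta$, called the center, the sample $S_i\eta$ is a random subset of $\mathbf B$ with law $Q_{i,z}(\eta,\cdot)$. Every draw uses fresh independent randomness. Samples may have any size, and $S_2=\emptyset$ means that there is no randomized propagation.

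### 2.4. Algorithm

Starting from a field $\varphi^0$, iteration $t$ visits the nodes in a topological order of $\mathcal G_t$ and sets
$$
\begin{aligned}
\varphi_z^{t-1/2}&=\operatorname{merge}_z\Big(\varphi_z^{t-1};\ \bigcup_{y\sim_t z}\big(A_{y,z}\varphi_y^t\cup S_2A_{y,z}\varphi_y^t\big)\Big),\\
\varphi_z^{t}&=\operatorname{merge}_z\big(\varphi_z^{t-1/2};\ S_1\varphi_z^{t-1/2}\big).
\end{aligned}\tag{1}
$$

## 3. Convergence of the generic algorithm

We first recall the bound to be improved. Fix a node $x$, a threshold $\varepsilon>0$ and an iteration $t$. The levels of [6] are $\varepsilon_{x,x}=\varepsilon$,
$$\varepsilon_{z,x}=\min\{U_z(\theta)\mid |\theta|=k,\ U_y(A_{z,y}\theta)\ge\varepsilon_{y,x}\text{ whenever }z\sim_t y\}\tag{2}$$
for the ancestors $z$ of $x$ in $\mathcal G_t$, and $-1$ for the other nodes. Let $C_i(z,\alpha)$ be the maximum of $Q_{i,z}(\eta,\{U_z\ge\alpha\})$ over centers with $U_z(\eta)\ge\alpha$. Empty minima are $+\infty$ and empty maxima are $0$. Theorem 3.2 of [6] states that
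$$\mathbb P(U_x(\varphi^t_x)\ge\varepsilon)\le K_t\,\mathbb P(U_x(\varphi_x^{t-1})\ge\varepsilon),\qquad K_t=\prod_{z\in\mathbf A}C_2(z,\varepsilon_{z,x})^{\mu_t(z)}C_1(z,\varepsilon_{z,x}).\tag{3}$$

### 3.1. Point-wise energy decay

We treat $n$ iterations together. The *space-time graph* has vertices $v=(z,t)$ with $0\le t\le n$. Its edges are the time edges $(z,t-1)\to(z,t)$, with the identity action, and the edges $(y,t)\to(z,t)$ for $y\sim_tz$, with action $A_{y,z}$. We write $\varphi_v=\varphi_z^t$.

Let $\mathcal F$ be a family of k-sets describing failure at $x$, for instance $\{U_x\ge\varepsilon\}$. We define families $\Omega_v$ of *admissible* k-sets in reverse topological order. A k-set $\theta$ belongs to $\Omega_v$ if and only if

* $\theta\in\mathcal F$ in case $v=(x,n)$, and
* for each edge $v\to v'$, some member of $\Omega_{v'}$ dominates $A_{v,v'}\theta$ at the node of $v'$.

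**Lemma 3.1 (Constraints in space and time)** *If $\varphi_x^n\in\mathcal F$, then $\varphi_v\in\Omega_v$ for every vertex $v$.*

An *input* at a vertex $v$ with $t\ge1$ is a family $\boldsymbol\theta=(\theta_u)_{u\to v}$ of k-sets. It is admissible if $\theta_u\in\Omega_u$ for all $u$. The input determines the law of $\varphi_v$ through (1), and $\mathbb E_{v,\boldsymbol\theta}[g]$ denotes the mean of $g(\varphi_v)$ under this law.

A *chain* is a directed path $\gamma=(v_1,\dots,v_J)$ of vertices with $t\ge1$. Its *value* $W(\gamma)$ is defined by $g_J=\mathbf 1_{\Omega_{v_J}}$ and
$$
\begin{aligned}
g_j(\theta)&=\max\{\mathbb E_{v_{j+1},\boldsymbol\theta}[g_{j+1}]\mid\boldsymbol\theta\text{ admissible},\ \theta_{v_j}=\theta\},\\
W(\gamma)&=\max\{\mathbb E_{v_1,\boldsymbol\theta}[g_1]\mid\boldsymbol\theta\text{ admissible}\}.
\end{aligned}\tag{4}
$$
The worst case is taken only over inputs that enter the chain from outside, so progress made along the chain is remembered. Different chains interact through propagation. Our main result shows that their values can nevertheless be multiplied.

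**Theorem 3.2 (Point-wise convergence)** *For any law of $\varphi^0$ and any vertex-disjoint chains $\gamma_1,\dots,\gamma_r$,*
$$\mathbb P(\varphi_x^n\in\mathcal F)\le\mathbb P\big(\varphi_z^0\in\Omega_{(z,0)}\text{ for all }z\big)\prod_{i=1}^rW(\gamma_i).\tag{5}$$

**Corollary 3.3** *Let $\mathcal F=\{U_x\ge\varepsilon\}$. If the chains cover all vertices with $t\ge1$, the right side of (5) is at most $\mathbb P(U_x(\varphi_x^0)\ge\varepsilon)\prod_{t=1}^nK_t$.*

Since the initial law is arbitrary, the case $n=1$ gives (3). These two results do not depend on the rule for ties. For fixed $k$ and bounded in-degree, (4) is a dynamic program of size polynomial in $n$, $|\mathbf A|$ and $p$, given the laws of the single updates.

### 3.2. The exact rate

For the rest of §3 we assume $\mathcal G_{t+2}=\mathcal G_t$, actions included. This covers both a fixed graph and a graph that is reversed after each iteration.

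A field $\psi$ is *stable* if $\psi_z$ dominates $A_{y,z}\psi_y$ for every edge of $\mathcal G_1$ and $\mathcal G_2$. Only a random sample can change such a field. It survives two iterations with probability $h(\psi)^2$, where $h(\psi)\ge0$ is given by
$$h(\psi)^2=\prod_{t=1}^2\prod_{z\in\mathbf A}\Big[\mathbb P\big(S_1\psi_z\cap I_z(\psi_z)=\emptyset\big)\prod_{y\sim_tz}\mathbb P\big(S_2A_{y,z}\psi_y\cap I_z(\psi_z)=\emptyset\big)\Big].$$
Define
$$\rho(x,\varepsilon)=\max\{h(\psi)\mid\psi\text{ stable},\ U_x(\psi_x)\ge\varepsilon\}.\tag{6}$$

**Theorem 3.4 (Exact rate)** *Assume that $\varphi^0$ takes every field with probability at least $c_0>0$. Let $\rho=\rho(x,\varepsilon)$ and $D=kp|\mathbf A|$. For $n\ge2D+2$,*
$$c_0\,\rho^{\,n+1}\le\mathbb P(U_x(\varphi_x^n)\ge\varepsilon)\le n^D\rho^{\,n-2D-1}.$$
*In particular, $\mathbb P(U_x(\varphi_x^n)\ge\varepsilon)^{1/n}\to\rho$.*

No valid bound can therefore have a geometric rate below (6). The prefactors can be very far apart, so Theorem 3.2 is the appropriate tool for small $n$.

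Call the search *blind* if the laws of the samples do not depend on their centers. In this case (6) can be found greedily. Let $\mathbf B_\varepsilon=\{q\mid U_x(q)<\varepsilon\}$. For each $G\subset\mathbf B_\varepsilon$ with $|G|=k-1$, proceed as follows.

1. Set $\Lambda_x=G\cup(\mathbf B\setminus\mathbf B_\varepsilon)$, and $\Lambda_z=\mathbf B$ for $z\ne x$. At every stage, $\psi_z$ denotes $k$ patches of lowest energy in $\Lambda_z$.
2. While an edge $(y,z)$ of $\mathcal G_1$ or $\mathcal G_2$ and a patch $q\in\psi_y$ satisfy $A_{y,z}q\in I_z(\psi_z)$, delete $q$ from $\Lambda_y$.
3. If some list ever has fewer than $k$ patches, stop and set $h_G=0$. Otherwise set $h_G=h(\psi)$ for the final field.

Each run makes at most $p|\mathbf A|$ deletions. For $k=1$ there is a single run.

**Proposition 3.5** *For a blind search, $\rho(x,\varepsilon)=\max_Gh_G$. Suppose also that each $U_z$ is injective on $\mathbf B$. Then (5), applied with one-vertex chains to the families $\mathcal F_G=\{\theta\mid\theta\cap\mathbf B_\varepsilon\subset G\}$ and summed over $G$, gives $\mathbb P(U_x(\varphi_x^n)\ge\varepsilon)=O(\rho(x,\varepsilon)^n)$.*

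**Proposition 3.6** *For general graphs, actions and kernels, computing $\rho(x,\varepsilon)$ is NP-hard, even with $k=1$, $p=3$ and bounded degrees.*

### 3.3. Uniform decay and convergence in the mean

**Corollary 3.7** *Under the assumptions of Theorem 3.4,*
$$\mathbb P\big(\max_xU_x(\varphi_x^n)\ge\varepsilon\big)^{1/n}\to\max_x\rho(x,\varepsilon).$$
*If $\varepsilon_0>0$ is at most every positive energy value, then $\mathbb E[U_x(\varphi_x^n)]^{1/n}\to\rho(x,\varepsilon_0)$ and $\mathbb E[\max_xU_x(\varphi_x^n)]^{1/n}\to\max_x\rho(x,\varepsilon_0)$.*

The field thus converges at the rate of its slowest node. This corrects the uniform statement in [6, Theorem 3.3], which as printed claims the contraction factor $\prod_zC_2(z,\varepsilon)^{\mu(z)}C_1(z,\varepsilon)$.

For a counterexample, take one edge $y\to x$ with the identity action, $k=1$, $\mathbf B=\{a,b\}$, and one uniform sample for each of $S_1$ and $S_2$. Let $U_y(a)=U_x(b)=0$ and $U_y(b)=U_x(a)=1$, and start both nodes at $a$. After one iteration the maximal energy is still 1 with probability $1/4$, while the claimed factor is $1/8$. The point-wise bound (3) is unaffected.

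## 4. Specific *PatchMatch* algorithms

In this section the propagation is standard, $\mathbf B=\{1,\dots,d\}^2$, $p=d^2$ and $S_2=\emptyset$. On $\mathbb Z^2$, $|\cdot|$ is the maximum norm.

### 4.1. Uniform search for k neighbors

Let $\mathbf A$ be an $m\times m$ grid. Let the initial k-sets and the samples $S_1$ be independent uniform k-subsets of $\mathbf B$. The following extends to $k$ copies the copied-region example of [2, 6].

**Proposition 4.1** *Suppose there are distinct offsets $\tau_1,\dots,\tau_k$ such that, for every $z$, the patches of energy below $\varepsilon$ are exactly $z+\tau_1,\dots,z+\tau_k$. For every $x$ and $n\ge1$,*
$$(1-k/p)^{m^2(n+1)}\le\mathbb P(U_x(\varphi_x^n)\ge\varepsilon)\le k\,(1-k/p)^{m^2(n-1)}.$$
*In contrast, $K_t=\big(1-\binom pk^{-1}\big)^{N_t}$, where $N_t\le m^2$ counts $x$ and its ancestors in $\mathcal G_t$.*

For fixed $k$, the exponent improves by a factor of order at least $p^{k-1}$. At the top-right corner $N_t=m$ in both scans, so there is a further factor $m$, even for $k=1$.

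### 4.2. The original *PatchMatch* algorithm

Let $k=1$ and let $d$ be a power of two. As in [2] and [6, §5.1], $S_1\eta$ contains one independent sample for each radius $r=1,2,4,\dots,d$, uniform in the window $\{q\in\mathbf B\mid|q-\eta|\le r\}$.

**Definition 4.2 (Regular block)** *Let $Z\subset\mathbf A$ be an $m\times m$ block, $\tau$ an offset, $R\ge1$ an integer and $\kappa\ge1$. Put $f_z(u)=U_z(z+\tau+u)$ and $\delta=1/(800\kappa^2)$. The block is $(R,\kappa)$-regular if, for all $z\in Z$, $f_z(u)$ is defined for $|u|\le R$ and*
$$\min(|u|,R)\le f_z(u)\le\kappa|u|\quad\text{wherever it is defined.}\tag{7}$$
*It is coherent if also $f_{z'}(u)\le(1+\delta)f_z(u)$ for horizontally adjacent $z,z'\in Z$ and $|u|<R$.*

The algorithm only compares energies, so it is enough that these conditions hold after a strictly increasing transformation of each $U_z$. Quadratic basins are therefore included. Local minima are allowed, and nothing is assumed about nodes outside $Z$.

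We apply Theorem 3.2 with two families of chains. In the first, each chain stays at one node. In the second, each chain runs back and forth along one row, so that a candidate can descend the whole basin during one scan.

**Theorem 4.3** *Let $Z$ be $(R,\kappa)$-regular and $L=\lceil\delta^{-1}\ln R\rceil$. For $n\ge1$, let $P_n$ be the probability that $\varphi_z^{n+1}\ne z+\tau$ for some $z\in Z$. For any initialization,*
$$P_n\le\exp\Big(-\delta\,\frac{m^2R^2}{p}\,(n-L)_+\Big).\tag{8}$$
*If $Z$ is also coherent, then*
$$P_n\le\exp\Big(-\delta\,\frac{m^2R^2}{p}\,\Big(n-\frac Lm\Big)_+\Big).\tag{9}$$

For fixed $\kappa$, a coherent block is thus matched exactly, with probability at least $1-\alpha$, after
$$O\Big(1+\frac{\log R}{m}+\frac{p}{m^2R^2}\log\frac1\alpha\Big)$$
iterations. The next result shows that (3) does not detect the basin, and that our exponent has the right order.

**Proposition 4.4** *Let $\mathbf A=Z$ and $0<\varepsilon\le1$.*

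*(a) For every regular block and every $x$, $K_t\ge(1-5/p)^{m^2}$.*

*(b) If $m\le d/2$ and $R\le d/20$, there are energies making $Z$ coherent and $(R,1)$-regular such that $\rho(x,\varepsilon)\ge\exp(-378\,m^2R^2/p)$ for every $x$.*

### 4.3. Gaussian textures

Let $\xi,\xi'$ be independent standard Gaussian white noises on $\mathbb Z^2$. The database image is
$$b(i)=\ell^{-1}\sum_{j\in\{0,\dots,\ell-1\}^2}\xi(i+j),$$
a texture of unit variance and correlation length $\ell$. On the pixels covered by the patches of $Z$, the query image is the noisy copy $a(i)=b(i+\tau)+\nu\xi'(i)$, with $0\le\nu\le1$. Patches have size $s\times s$ and are compared in the $L_2$ distance. We assume $z+\tau+u\in\mathbf B$ for $z\in Z$ and $|u|\le\ell$.

**Proposition 4.5** *There is an absolute constant $C_0$ such that, if $s\ge C_0\ell\sqrt{\ln p}$, the following holds with probability at least $1-1/p$ over the images. After increasing transformations of the energies, $Z$ is $(\ell,3)$-regular and coherent. Hence (9) holds with $R=\ell$ and $\delta=1/7200$.*

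In this model a bounded number of iterations suffices, at fixed confidence, once $m\ge\max(d/\ell,\ln\ell)$. For $\mathbf A=Z$, the bound (3) guarantees this only when $m$ is of order $d$.

## 5. Discussion

### 5.1. The average transition probability

Ehret and Arias [6, §5.2] also tried averaging the transition probability over the upper level set. The result was closer to their experiments, but they had no guarantee for it. It is not an upper bound in general.

To see this, take the instance of Proposition 4.4(b) with $R=1$. The level sets of $x$ and its ancestors are $\mathbf B\setminus\{z+\tau\}$, as shown in the proof of part (a). For each $r=2,4,\dots,d/2$, at least $3r^2/4$ centers lie at distance in $(r/2,r]$ from $z+\tau$. Each of them samples $z+\tau$ with probability at least $1/(9r^2)$. The averaged coefficient is therefore at most $1-\log_2(d/2)/(12p)$.

At the bottom-right node, averaging thus predicts an exponent of order at least $m^2(\log d)/p$ per iteration. The true exponent is at most $378\,m^2/p$, which is smaller for large $d$.

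### 5.2. Scope

We have not treated continuous search spaces, or random hash functions shared between nodes as in [9]. If each graph is chosen from the past of the run, Theorem 3.2 still applies conditionally, one iteration at a time. The constants in §4 are conservative, and we report no experiments. The optimality in Proposition 4.4(b) concerns the class of regular blocks; we prove no matching lower bound for the Gaussian model.

## 6. Conclusions

Following candidates along chains of updates gives a bound that contains the one-step bound of [6] for finite databases, and improves its exponent by unbounded factors. For alternating graphs and an initialization with full support, the exact rate is set by the stable failing field that is hardest to leave. On regular blocks, the guaranteed exponent of the original algorithm is proportional to the area of the block times the area of the basin, divided by the size of the database. Extending this last result to offsets that vary across the block remains open.

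## Supplementary material

### A. Proofs for §3

We use three elementary facts.

* **(F1)** $\operatorname{merge}_z(\theta;S)=\theta$ if and only if $\theta$ dominates $S$. This follows from the rule for ties.
* **(F2)** If $\zeta$ dominates $S$, then $U_z(S)\ge U_z(\zeta)$. Indeed, the patches of $S$ with energy below $U_z(\zeta)$ lie in $\zeta$, so there are at most $k-1$ of them.
* **(F3)** The result of successive merges dominates the starting set and every set offered. Indeed, a discarded patch has energy at least that of the k-set retained at that moment, and the latter energy never increases.

**Proof of Lemma 3.1.** Use induction in reverse topological order. For each edge $v\to v'$, the set $\varphi_{v'}$ is admissible by induction and dominates $A_{v,v'}\varphi_v$ by (F3). The extra condition at $(x,n)$ is the hypothesis. ∎

**Proof of Theorem 3.2.** Reveal the updates in the order in which they are executed. For each chain $\gamma_i$, set $X_i=W(\gamma_i)$ until its first vertex is updated. Afterwards set $X_i=g_j(\varphi_{v_j})$, where $v_j$ is its most recently updated vertex and $g_j$ is its function from (4). Let
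$$M=\mathbf 1\{\text{all }\varphi_v\text{ known so far, including those at time }0,\text{ are admissible}\}\prod_iX_i.$$

We claim that $M$ is a supermartingale. Consider the update of a vertex $v$. If the indicator is zero, it stays zero. Otherwise the input at $v$ is admissible, and the indicator cannot increase. If $v$ lies in no chain, no $X_i$ changes. If $v\in\gamma_i$, only $X_i$ changes, since the chains are disjoint. The update uses fresh randomness, so the conditional mean of the new $X_i$ is one of the terms in the maximum (4) that defines the old $X_i$. This proves the claim.

The initial mean of $M$ is the right side of (5). By Lemma 3.1, its final value is 1 on the event $\varphi_x^n\in\mathcal F$. ∎

**Proof of Corollary 3.3.** Backward induction in (4) gives $g_j\le\mathbf 1_{\Omega_{v_j}}\prod_{i>j}W(v_i)$, where $W(v)$ is the value of a one-vertex chain. Hence $W(\gamma)\le\prod_{v\in\gamma}W(v)$, and it suffices to treat one-vertex chains.

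The time edges and (F2) give $\Omega_{(x,t)}\subset\{U_x\ge\varepsilon\}$ for $0\le t\le n$. This bounds the initial factor. Now fix $t\ge1$. We show that
$$\Omega_{(z,t)}\subset\{U_z\ge\varepsilon_{z,x}\}\tag{10}$$
by reverse induction in $\mathcal G_t$. Only the ancestors of $x$ need an argument. If $\theta\in\Omega_{(z,t)}$ and $z\sim_ty$, some member of $\Omega_{(y,t)}$ dominates $A_{z,y}\theta$. By (F2) and induction, $U_y(A_{z,y}\theta)\ge\varepsilon_{y,x}$. So $\theta$ competes in the minimum (2), which proves (10).

Take an admissible input at $v=(z,t)$ and put $\alpha=\varepsilon_{z,x}$. Each center $A_{y,z}\theta_{(y,t)}$ is dominated by a member of $\Omega_v$, so its energy is at least $\alpha$. If the output is admissible, then by (F2) and (F3) the $\mu_t(z)$ samples $S_2$, the half-step set and the sample $S_1$ all have energy at least $\alpha$. Conditioning on the draws in turn gives $W(v)\le C_2(z,\alpha)^{\mu_t(z)}C_1(z,\alpha)$. ∎

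**Proof of Theorem 3.4.** Define the rank of $q$ at $z$ as the number of patches of strictly smaller energy. The sum of the ranks of all patches in a field is an integer in $[0,D]$. By (F1) it decreases strictly whenever a merge changes the field. Hence there are at most $D$ changes, and a field that has been left is never revisited.

It follows from (F1) that $\mathbb P(\varphi^{2i}=\psi\mid\varphi^{2i-2}=\psi)$ equals $h(\psi)^2$ if $\psi$ is stable, and $0$ otherwise. If $\rho>0$, starting at a maximizer of (6) and remaining there has probability at least $c_0\rho^{2\lceil n/2\rceil}\ge c_0\rho^{n+1}$. This is the lower bound.

For the upper bound, let $E_i$ be the event that $\varphi^{2i}=\varphi^{2i-2}$ and $U_x(\varphi_x^{2i-2})\ge\varepsilon$. Its conditional probability given the first $2i-2$ iterations is at most $\rho^2$. Put $j=\lfloor n/2\rfloor$. Energies never increase, so failure at time $n$ forces at least $j-D$ of the events $E_1,\dots,E_j$. By a union bound, this has probability at most $\binom jD\rho^{2(j-D)}\le n^D\rho^{n-2D-1}$. ∎

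**Proof of Proposition 3.5.** Since $|\mathbf B_\varepsilon|\ge k$, the failing k-sets at $x$ are the union of the families $\mathcal F_G$. Fix $G$. At any stage, $I_z(\psi_z)$ is disjoint from $\Lambda_z$, and $\psi_z$ has minimal energy among the k-subsets of $\Lambda_z$. Therefore
$$I_z(\psi_z)\subset I_z(\zeta)\quad\text{for every k-set }\zeta\subset\Lambda_z.\tag{11}$$

Let $\chi$ be a stable field with $\chi_x\in\mathcal F_G$. Initially $\chi_z\subset\Lambda_z$ for all $z$. Deletions preserve this property: if $A_{y,z}q\in I_z(\psi_z)$, then $A_{y,z}q\in I_z(\chi_z)$ by (11), so stability forces $q\notin\chi_y$. Thus no list becomes too short if such a $\chi$ exists.

Whenever no list becomes too short, the final $\psi$ is stable and $\psi_x\in\mathcal F_G$. Since the search is blind, (11) gives $h(\psi)\ge h(\chi)$ for every $\chi$ as above. This proves $\rho=\max_Gh_G$.

Suppose now that there are no ties. Then $I_z(\psi_z)=\mathbf B\setminus\Lambda_z$ at every stage. This holds initially, and each deletion replaces a member of $\psi_y$ by the next patch in order of energy. By (11), any set dominated by a k-subset of $\Lambda_z$ is therefore contained in $\Lambda_z$.

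Take $\mathcal F=\mathcal F_G$. We claim that, for the lists obtained after $i$ deletions, all members of $\Omega_{(z,t)}$ are contained in $\Lambda_z$ for $t\le n-2i$. For $i=0$ this follows from the condition at $(x,n)$ and the time edges.

Suppose the next deletion removes $q$ from $\Lambda_y$ using the edge $(y,z)$. We may assume $n\ge2i+2$. This edge is present at a time $t^*\in\{n-2i,n-2i-1\}$. For $\theta\in\Omega_{(y,t^*)}$, the set $A_{y,z}\theta$ is dominated by a k-subset of $\Lambda_z$, so it is contained in $\Lambda_z$. Hence $q\notin\theta$. The time edges carry the inclusion in the new $\Lambda_y$ to all earlier times, which proves the claim.

If a list becomes too short, then for large $n$ some $\Omega_v$ with $t\ge1$ is empty, and (5) vanishes. Otherwise, for $1\le t\le n-2p|\mathbf A|$, an admissible output at $(z,t)$ requires all samples to avoid the final $I_z(\psi_z)$. The product of the one-vertex values over two consecutive such iterations is at most $h_G^2$. So (5) is $O(h_G^n)$, and summing over $G$ concludes the proof. ∎

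**Proof of Proposition 3.6.** Computing the independence number $\alpha(H)$ of a graph $H$ of maximum degree 3 is NP-hard [7]. Let $H$ have vertices $y_1,\dots,y_N$. Take $\mathbf A=\{y_1,\dots,y_N,x\}$, $\mathbf B=\{0,1,2\}$ and $U_z(i)=i$.

Orient the edges of $H$ by increasing index and give them the action $2\mapsto1$. Add the path $y_1\to\dots\to y_N\to x$ with the action $0\mapsto0$. An edge of both kinds carries both assignments, and actions are otherwise undefined. In even iterations reverse the edges and keep their actions.

Let $S_2=\emptyset$. From the centers $0,1,2$, let $S_1$ return $0$ with probabilities $1,\frac34,\frac12$ respectively, and return its center otherwise.

A field with $\psi_x\ne0$ is stable exactly when no node holds $0$ and the vertices of $H$ holding $2$ form an independent set. A node holding $1$ contributes $\frac14$ to $h$, and a node holding $2$ contributes $\frac12$. Hence $\rho(x,1)=2^{\alpha(H)-2N-1}$. ∎

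**Proof of Corollary 3.7.** The probability of a union of $|\mathbf A|$ events lies between the largest of their probabilities and $|\mathbf A|$ times it. A random variable $Y$ with values in $\{0\}\cup[\varepsilon_0,C]$ satisfies $\varepsilon_0\mathbb P(Y\ge\varepsilon_0)\le\mathbb EY\le C\,\mathbb P(Y\ge\varepsilon_0)$. Take $n$th roots and apply Theorem 3.4. ∎

### B. Proofs for §4

**Proof of Proposition 4.1.** Let $\mathcal F_j$ consist of the k-sets that omit $x+\tau_j$. Failure is the union of these $k$ families. A k-set omitting $z+\tau_j$ has energy at least $\varepsilon$ at $z$, so it dominates no set containing $z+\tau_j$.

Every vertex $(z,t)$ with $1\le t\le n-1$ has a path to $(x,n)$, through the corner where scan $n-1$ ends and scan $n$ begins. Following this path backwards, we see that all members of $\Omega_{(z,t)}$ omit $z+\tau_j$. Thus the one-vertex chain at $(z,t)$ has value at most $1-k/p$. Theorem 3.2 and a union bound give the upper estimate.

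Propagation preserves offsets. So $x$ fails if no node $z$ draws $z+\tau_1$, either initially or in the $n$ iterations. This gives the lower estimate.

Finally, the shift of a k-set is the optimal k-set exactly when the original one is optimal. By induction in (2), the level set at $x$ and at each ancestor contains every k-set except the optimal one. At these nodes $C_1=1-\binom pk^{-1}$, and elsewhere $C_1=1$. ∎

**Lemma B.1** *Let $z$ belong to an $(R,\kappa)$-regular block.*

*(a) From any center, $S_1$ contains a patch of energy at most $R/2$ with probability at least $R^2/(4\kappa^2p)$.*

*(b) From a center of energy at most $E$, where $1\le E<R$, it contains a patch of energy at most $E/2$ with probability at least $4\delta$.*

**Proof.** For $0<E\le R$, consider the patches $z+\tau+u$ with $|u|\le E/(2\kappa)$. They lie in $\mathbf B$ and have energy at most $E/2$. Their number is $(2\lfloor E/(2\kappa)\rfloor+1)^2\ge E^2/(4\kappa^2)$. Taking $E=R$ and the window of radius $d$ proves (a).

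In (b), (7) places the center within distance $E$ of $z+\tau$. Choose a power of two $r\in[3E/2,3E)$. Since $R<d/2$ and $d$ is a power of two, we have $r\le d$. The window of radius $r$ contains all the patches above, and has at most $(2r+1)^2\le49E^2$ elements. The probability is therefore at least $1/(196\kappa^2)\ge4\delta$. ∎

**Proof of Theorem 4.3.** *Reduction to chains.* Let $x$ be the corner of $Z$ visited last in iteration $n$. It is the first node of $Z$ in iteration $n+1$. By (7), $z+\tau$ is the unique minimizer at each $z\in Z$, so it is always kept once offered. Hence $\varphi_x^n=x+\tau$ implies that all of $Z$ is exact at time $n+1$.

Take $\mathcal F=\mathbf B\setminus\{x+\tau\}$. Every $(z,t)\in Z\times\{1,\dots,n\}$ has a path to $(x,n)$ within the block, and $z+\tau$ is dominated only by itself. So $z+\tau\notin\Omega_{(z,t)}$, and admissible patches at these vertices have energy at least 1.

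Consider a chain of $J$ such vertices. We allow it to use time edges and, if $Z$ is coherent, horizontal edges. With $\beta=\delta R^2/p\le\delta$, we shall prove
$$W(\gamma)\le(1-\beta)^{(J-L)_+}.\tag{12}$$

*One step.* Let $w(e)=\min(1,(1+\delta)e/R)$, and let $e'$ be the energy after the update of a vertex of the chain. Since $w(R/2)\le3/4$, Lemma B.1(a) gives, for every input,
$$\mathbb E\,w(e')\le1-\frac{R^2}{16\kappa^2p}\le1-\beta.\tag{13}$$

Let $e$ be the energy at the preceding vertex of the chain. We claim that, whatever the other inputs,
$$w(e)<1\quad\Longrightarrow\quad\mathbb E\,w(e')\le(1-\delta)\,w(e).\tag{14}$$
If $e=0$, the exact match is passed on and $e'=0$. Otherwise $E=(1+\delta)e$ lies in $[1,R)$, and the preceding candidate has $|u|<R$ by (7). Along a time edge its energy is unchanged. Along a horizontal edge its shift is defined and has energy at most $E$, by coherence. In both cases the center of the random search has energy at most $E$. Lemma B.1(b) gives $\mathbb Ee'\le(1-2\delta)E\le(1-\delta)e$, which implies (14).

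*Several steps.* Put $a_j=\max(1,R(1-\delta)^j)$. Then $a_j\ge(1-\delta)a_{j-1}$, and $a_j=1$ for $j\ge L$. Define
$$H_j(e)=(1-\beta)^{(j-L)_+}\min\big(1,a_jw(e)\big).$$
We check that $\mathbb EH_{j-1}(e')\le H_j(e)$ for $j\ge1$.

* If $j\le L$ and $w(e)=1$, the right side is 1.
* If $j\le L$ and $w(e)<1$, (14) bounds the left side by $\min(1,a_{j-1}(1-\delta)w(e))\le H_j(e)$.
* If $j>L$, then $a_{j-1}=a_j=1$, and (13) and (14) together give $\mathbb Ew(e')\le(1-\beta)w(e)$.

Since $H_0(e)=1$ for $e\ge1$, we have $g_J\le H_0$, where $H_j$ is evaluated at the energy of the candidate. Induction in (4) gives $g_{J-j}\le H_j$ for $j<J$. At the first vertex, $\mathbb EH_{J-1}(e')\le(1-\beta)^{(J-L)_+}$ for every input. This is trivial for $J\le L$ and follows from (13) for $J>L$. So (12) holds.

*Choice of chains.* For (8), use the $m^2$ chains $((z,1),\dots,(z,n))$. For (9), use one chain for each row of $Z$. It crosses the row in the direction of the current scan, takes the time edge at the end of the row, and returns during the next scan. These $m$ chains are disjoint and have $mn$ vertices each. Theorem 3.2, (12) and $1-\beta\le\exp(-\beta)$ give both estimates. ∎

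**Proof of Proposition 4.4.** (a) As in Proposition 4.1, induction in (2) shows that the level set at $x$ and at each ancestor $z$ contains exactly the patches other than $z+\tau$. Choose a center at distance at least $d/2$ from $z+\tau$. Only the windows of radii $d/2$ and $d$ can contain $z+\tau$, and they have at least $p/4$ and $p$ elements. Thus $C_1\ge1-5/p$.

(b) Put $u_0=(d/4+R,0)$. Since $m+d/4+2R\le d$, we can place $Z+\tau$ in $\mathbf B$ with a margin $R$ and with $Z+\tau+u_0\subset\mathbf B$. For all $z$, set $f_z(u)=|u|$ for $u\ne u_0$, and $f_z(u_0)=R+\frac12$. The block is $(R,1)$-regular and coherent.

The field $\psi_z=z+\tau+u_0$ is stable and has energy above $\varepsilon$ everywhere. Its improving set at $z$ is $\{z+\tau+u\mid|u|\le R\}$. This set has at most $9R^2$ elements and lies at distance at least $d/4$ from $\psi_z$. Only the windows of radii $d/4$, $d/2$ and $d$ can meet it, and they have at least $p/16$, $p/4$ and $p$ elements. Hence
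$$h(\psi)\ge(1-189R^2/p)^{m^2}\ge\exp(-378\,m^2R^2/p),$$
where we used $189R^2/p\le\frac12$. ∎

**Proof of Proposition 4.5.** Let $\omega(u)=1-(1-|u_1|/\ell)_+(1-|u_2|/\ell)_+$. Then
$$\min(|u|,\ell)\le\ell\,\omega(u)\le2|u|.\tag{15}$$

Write $a_z$, $b_q$ and $\xi'_z$ for patches. Fix $z\in Z$ and $u\ne0$ with $z+\tau+u\in\mathbf B$, and put $\Delta=b_{z+\tau}-b_{z+\tau+u}$. The excess squared distance is
$$F_z(u)=\|a_z-b_{z+\tau+u}\|^2-\|a_z-b_{z+\tau}\|^2=\|\Delta\|^2+2\nu\langle\xi'_z,\Delta\rangle.$$

The vector $\Delta$ is an $s\times s$ restriction of the convolution of $\xi$ with a filter. This filter equals $\pm1/\ell$ on the symmetric difference of two $\ell\times\ell$ squares, which has $2\ell^2\omega(u)$ points, and vanishes elsewhere. Its squared $L_2$ norm is $2\omega(u)$ and its $L_1$ norm is $2\ell\omega(u)$. Using Young's inequality for the operator norm, the covariance $\Sigma$ of $\Delta$ satisfies
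$$T:=\operatorname{tr}\Sigma=2s^2\omega(u)\ge\frac{2s^2}{\ell},\qquad\|\Sigma\|\le4\ell^2\omega(u)^2\le\frac{2\ell^2}{s^2}\,T.$$

By [13, Lemma 1], a centered Gaussian vector with covariance $\Sigma$ satisfies
$$\big|\|\Delta\|^2-T\big|\le2\sqrt{\lambda\operatorname{tr}(\Sigma^2)}+2\lambda\|\Sigma\|$$
with probability at least $1-2\exp(-\lambda)$. Take $\lambda=\ln(4p^3)$ and $\sigma=2\ell^2\lambda/s^2$. A large $C_0$ makes $\sigma$ as small as we wish. Since $\operatorname{tr}(\Sigma^2)\le\|\Sigma\|T$, the deviation is at most $(2\sqrt\sigma+2\sigma)T$. In particular $\|\Delta\|^2\le2T$.

Conditionally on $\Delta$, the Gaussian tail bound gives $|\langle\xi'_z,\Delta\rangle|\le\sqrt{2\lambda}\,\|\Delta\|$ with probability at least $1-2\exp(-\lambda)$. On both events, the noise term is at most $4\sqrt{\lambda T}\le2\sqrt\sigma\,T$ in absolute value.

Choose $C_0$ so that $4\sqrt\sigma+2\sigma\le\eta:=\delta/3$, with $\delta=1/7200$. There are at most $p^2$ pairs $(z,u)$. With probability at least $1-4p^2\exp(-\lambda)=1-1/p$, all of them satisfy
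$$(1-\eta)\,2s^2\omega(u)\le F_z(u)\le(1+\eta)\,2s^2\omega(u).$$

Set $f_z=\ell F_z/(2s^2(1-\eta))$. This is a strictly increasing function of the patch distance, and $f_z(0)=0$. Since $(1+\eta)/(1-\eta)\le1+\delta$, we have $\ell\omega\le f_z\le(1+\delta)\ell\omega$ for every $z\in Z$. This gives coherence. Together with (15), it gives (7) with $R=\ell$ and $\kappa=3$. ∎
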